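# Best Possible Relative Accuracy of Cumulant Approximations for the Quadratic Discriminant Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two normal populations with known parameters, we consider approximations of the misclassification probability $P$ of the quadratic discriminant function by arbitrary functions of its first $k$ cumulants. The cut-off is fixed, the dimension and the parameters are unrestricted, and $k\to\infty$. Over the populations with $P\ge q^{k/4}$, $0<q<1$, the minimax relative error is $\Psi(q)^{k/4+o(k)}$, where $\Psi$ is explicit and changes its form at $q=1/25$. As $\alpha\to0$, a fixed relative accuracy for all $P\ge\alpha$ requires $(4+o(1))\log(1/\alpha)/\log\log(1/\alpha)$ cumulants, and this number suffices. For the sample quadratic discriminant function we give an upper bound only.

2020 *Mathematics Subject Classification.* Primary 62E17, secondary 62H30.
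*Key words and phrases.* Cumulant, Edgeworth expansion, Lower bound, Misclassification probability, Quadratic discriminant function, Relative error.

## 1. Introduction

Suppose that an observation $\boldsymbol y$ is to be assigned to one of two $p$-variate normal populations. After an affine transformation they are $\Pi_1:\mathrm N_p(\mathbf 0,I_p)$ and $\Pi_2:\mathrm N_p(\eta,\Lambda)$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. We call $(p,\eta,\Lambda)$ a *model*. The quadratic discriminant function (QDF) and its misclassification probability for a cut-off $c>0$ are

$$Q=\sum_{j=1}^p\{y_j^2-\lambda_j^{-1}(y_j-\eta_j)^2-\log\lambda_j\},\qquad P=\Pr(Q>-2\log c\mid\Pi_1).$$

Substituting the sample means and covariance matrices gives the sample quadratic discriminant function (SQDF).

Wakaki (1990) expanded the distribution of the SQDF for proportional covariance matrices and large samples. For general covariance matrices and large dimension, Matsumoto and Wakaki [11] approximated $P$ by an Edgeworth formula in three cumulants, with remainder $o(p^{-1/2})$, and treated the SQDF through four conditional cumulants. Later, Yang and Cheng (2018) obtained limiting error rates of dimension-corrected rules, and Fujikoshi (2020) obtained computable error bounds under a common covariance matrix.

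Many other approximations for normal quadratic forms also use a few cumulants; see Lindsay, Pilla and Basak (2000), Zhang (2005), Liu, Tang and Zhang (2009), and the survey by Ahmed et al. (2026). What finitely many moments determine was studied for general distributions by Lindsay and Basak (2000). Arras et al. (2017) used cumulants to bound the Wasserstein distance from a fixed quadratic form. The closest result known to us is that of Daskalakis and Papadimitriou (2015), who obtained an exponentially small absolute error from moment matching for sums of indicators.

For the QDF, however, an absolute error says little. If $\mathrm{Var}\,Q$ is of order $p$, as in [11], and the $\lambda_j$ stay away from zero, then $P$ itself is exponentially small (see Section 2.2). The purpose of this paper is to find the best *relative* error that can be reached by using more cumulants, in any way whatever. Let $\kappa_r$ be the $r$-th cumulant of $Q$ under $\Pi_1$, and define

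$$R_k(\alpha)=\inf_f\ \sup_{P\ge\alpha}\left|\frac{f(p,\kappa_1,\dots,\kappa_k)}{P}-1\right|,\tag{1.1}$$

where $f$ is any function and the supremum is over all models with $P\ge\alpha$. We determine the exponential rate of $R_k(\alpha)$ when $\alpha$ decreases exponentially in $k$, and we show that approximation breaks down at $\alpha=k^{-(1+o(1))k/4}$.

In Section 2 we prove an upper bound for all normal quadratic polynomials and construct models which attain it. Section 3 gives numerical values and comments. One maximization is left to the Appendix.

## 2. Approximation by cumulants

For $1/2\le\gamma<1$ we write $\varepsilon=1-\gamma$ and

$$q_\gamma=\frac{\gamma(1-\gamma)}{(2+\gamma)(3-\gamma)},\qquad \psi_\gamma=\frac{4(2+\gamma)^3}{27\gamma(3-\gamma)^2},\qquad \rho_\gamma=(\psi_\gamma q_\gamma^{\varepsilon})^{1/4}.$$

In particular $\rho_{1/2}^4=4/27$. The Appendix shows that $\psi_\gamma<1$ and

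$$\rho_\gamma^4=\max_{0<r<1}\ \min_{|\theta|<1}\frac{r^4(1-2\theta r+r^2)}{(1-\theta^2)^\gamma},\tag{2.1}$$

$$(\varepsilon/34)^\varepsilon\le\rho_\gamma^4\le(\varepsilon/6)^\varepsilon,\qquad \rho_\gamma>1/2.\tag{2.2}$$

The letter $C$ denotes positive constants which may change from line to line. They are absolute, except in Section 2.2, where they may depend on $c$, $q$ and $\delta$.

### 2.1. Quadratic polynomials with the same cumulants

A polynomial of degree at most two in normal variables can be written as

$$X=\mathrm EX+\sum_j\{\tfrac12a_j(Z_j^2-1)+b_jZ_j\}$$

with independent standard normal $Z_j$. Let $n(a)=\#\{j:a_j\ge a\}$ for $a>0$ and $n(a)=\#\{j:a_j\le a\}$ for $a<0$. When $a_j\operatorname{Re}\zeta<1$ for all $j$, we have $M(\zeta)=\mathrm Ee^{\zeta X}=e^{K(\zeta)}$, where

$$K(\zeta)=\zeta\,\mathrm EX+\zeta^2\int\frac{d\sigma(a)}{1-a\zeta},\qquad d\sigma=\tfrac12|a|\,n(a)\,da+\tfrac12\sum_jb_j^2\delta_{a_j}.\tag{2.3}$$

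This is a representation of Thorin type (see Bondesson (1992)). The first $k$ cumulants are equivalent to the mean and the moments of $\sigma$ of orders $0,\dots,k-2$.

Fix $\zeta$ with $\operatorname{Re}\zeta=\gamma\in[1/2,1)$. Put $z=1/\zeta$ and $\chi(a)=|1-a\zeta|$. For $a<1$ and $y<1$ define

$$D(a)=\frac\gamma{1-a}-\operatorname{Re}\frac{\zeta^2}{1-a\zeta}=\frac{\gamma|1-\zeta|^2/(1-a)+\varepsilon|\zeta|^2}{\chi(a)^2}>0,\tag{2.4}$$

$$G(y)=\int_0^yaD(a)\,da=\log\chi(y)-\gamma\log(1-y).$$

The function $G$ is nonnegative, decreases for $y<0$ and increases for $y>0$.

The constant $\rho_\gamma$ enters through the next lemma. The function $W$ in its proof is familiar from the theory of comb maps (see Eremenko and Yuditskii (2012)).

**Lemma 2.1.** *Let $y_0<\dots<y_m<1$, and let $T$ be a real polynomial of degree $m\ge1$ with $(-1)^lT(y_l)\ge1$ for all $l$. Then*

$$\exp\Big\{-\frac14\sum_{l=0}^mG(y_l)\Big\}\le(1+2|T(z)|)\,\rho_\gamma^m.$$

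*Proof.* For $0<\varphi<\pi$, the equation $T=\cos\varphi$ has one root in each $(y_{l-1},y_l)$. Let $\mu$ be the law of a uniformly chosen root when $\varphi$ is uniform. The shape of $G$ gives $m\int G\,d\mu\le\sum_lG(y_l)$.

The function $W(x)=\exp\int\log(x-a)\,d\mu(a)$ is analytic off $[y_0,y_m]$ and real on the rest of the real axis. It preserves the upper half-plane and equals $x+O(1)$ at infinity. Let $1/(2g^m)$, $g>0$, be the modulus of the leading coefficient of $T$. Averaging $\log|T(x)-\cos\varphi|$ gives, off $[y_0,y_m]$,

$$1<|W(x)/g|^m=\big|T(x)+\sqrt{T(x)^2-1}\big|\le1+2|T(x)|.\tag{2.5}$$

Hence $J=W+g^2/W$ also preserves the upper half-plane. By Nevanlinna's representation, $J(x)=x+b+\int(a-x)^{-1}d\nu(a)$ with $b$ real and $\nu\ge0$ on $[y_0,y_m]$. Therefore

$$\operatorname{Re}\{\zeta J(z)\}-\gamma J(1)=\varepsilon+\int D\,d\nu\ge\varepsilon.$$

For $|\theta|<1$ we have $J(1)-2\theta g\ge(1-\theta^2)W(1)$. The weighted arithmetic–geometric mean inequality then gives

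$$|\zeta|\,|J(z)-2\theta g|\ge\varepsilon+\gamma(1-\theta^2)W(1)\ge\{(1-\theta^2)W(1)\}^\gamma.$$

Write $w=g/W(z)=re^{\mathrm i\phi}$, so that $0<r<1$. We obtain

$$e^{-\int G\,d\mu}=\frac{W(1)^\gamma}{|\zeta W(z)|}\le\frac{|1-2\theta w+w^2|}{(1-\theta^2)^\gamma}.$$

The square of the right side equals

$$(1-r^2)^2(1-\theta^2)^{1-2\gamma}+\{2r\cos\phi-(1+r^2)\theta\}^2(1-\theta^2)^{-2\gamma}.$$

Take $\theta=\theta_0\cos\phi$ with $|\theta_0|<1$. Since $\gamma\ge1/2$, this expression is nondecreasing in $\cos^2\phi$, so it is at most its value at $\phi=0$. Minimizing over $\theta_0$ and using (2.1), we get $r^4e^{-\int G\,d\mu}\le\rho_\gamma^4$. Raise this to the power $m/4$ and use (2.5). ∎

From now on, the index $i=1,2$ refers to two quadratic polynomials $X_1$ and $X_2$.

**Lemma 2.2.** *Let $X_1$ and $X_2$ have the same first $k\ge8$ cumulants, and let all their coefficients $a_j$ be at most $1-3/k$. If $\operatorname{Re}\zeta=\gamma\in[1/2,1-1/k]$, then*

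$$|M_1(\zeta)-M_2(\zeta)|\le k^C\rho_\gamma^k\max_iM_i(1)^\gamma.$$

*Proof.* The measure $\tau=\sigma_1-\sigma_2$ annihilates polynomials of degree at most $k-2$, and we may assume $\tau\ne0$. Let $D_0,D_1,D_2$ be the integrals of $D$ with respect to $\sigma_1\wedge\sigma_2$, $\tau^+$, $\tau^-$. Then $|M_i(\zeta)|=M_i(1)^\gamma e^{-D_0-D_i}$. Moreover,

$$M_1-M_2=(K_1-K_2)\int_0^1e^{tK_1+(1-t)K_2}dt,\qquad\int_0^1e^{-tD_1-(1-t)D_2}dt\le\frac2{D_1+D_2}.$$

It follows that

$$\frac{|M_1(\zeta)-M_2(\zeta)|}{\max_iM_i(1)^\gamma}\le2e^{-D_0}\min\left\{1,\ \frac{|\zeta\int(z-a)^{-1}d\tau|}{\int D\,d|\tau|}\right\}.\tag{2.6}$$

*Step 1: reduction to $k$ nodes.* Let $S_1$ consist of the positive atoms of $\tau$ and the non-atoms $a\ne0$ with $n_1(a)>n_2(a)$. Define $S_2$ symmetrically. These disjoint sets carry $\tau^+$ and $\tau^-$.

We use two standard facts. A finite positive measure on a set can be replaced by a finitely supported one on that set without changing finitely many given integrals (Richter (1957)). A vector in a subspace of $\mathbf R^N$ is a sum of vectors of minimal support in that subspace whose nonzero entries have the same signs as its own (Rockafellar (1969)).

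Here the vectors of minimal support are the multiples of $\sum_{y\in Y}\delta_y/\omega'(y)$, where $|Y|=k$ and $\omega(x)=\prod_{y\in Y}(x-y)$. In the last ratio of (2.6), the numerator is subadditive and the denominator is additive over such a sum. So the ratio is at most its value for one such measure, whose nodes lie alternately in $S_1$ and $S_2$. For this measure the numerator is $|\zeta/\omega(z)|$. By (2.4), the ratio is at most $1/\{\varepsilon\Omega(Y)\}$, where

$$\Omega(Y)=\sum_{y\in Y}\frac1{\chi(y)}\prod_{y'\in Y\setminus\{y\}}\frac{|z-y'|}{|y-y'|}.$$

Since $\varepsilon\ge1/k$, it remains to show that

$$e^{-D_0}\min\{1,1/\Omega(Y)\}\le k^C\rho_\gamma^k.\tag{2.7}$$

*Step 2: counting.* We claim that if $y>0$ is the $j$-th node of $S_i$ from the right, then $n_i(y)\ge j$. We use induction from the right, and take $i=1$. If $y$ is an atom of $\tau$, it is a coefficient of $X_1$, so $n_1$ gains at least one at $y$. Otherwise $n_1(y)>n_2(y)\ge j-1$, because at least $j-1$ nodes of $S_2$ lie to the right of $y$. This proves the claim.

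Consequently $2\min_in_i(a)\ge\#\{y\in Y:y\ge a\}-1$ for $a>0$, and similarly for $a<0$. Let $Y^\circ$ be $Y$ without its two extreme nodes. By (2.3),

$$D_0\ge\frac14\sum_{y\in Y^\circ}G(y).\tag{2.8}$$

*Step 3: deletion of far nodes.* Put $B=200k$, and call $y$ *far* if $\chi(y)>B$. Since $\chi(y)\ge\gamma(1-y)$, we have $G(y)\ge\varepsilon\{\log\chi(y)-1\}$. By (2.2), a far node has $e^{-G(y)/4}\le\rho_\gamma$. So (2.7) holds if all nodes are far, and we assume that they are not.

If $y^*$ is the node farthest from $z$, then $|y-y^*|\le2|z-y^*|$ for every node $y$. Hence $\Omega(Y)\ge\Omega(Y\setminus\{y^*\})/2$. We distinguish two cases.

- If $|\zeta|>B-1$, delete all far nodes, the farthest first. Each satisfies $e^{-G(y)}\le(1+|y|)/\chi(y)\le1/B+2/|\zeta|\le4^{-4}$, so $e^{-G(y)/4}\le\rho_\gamma/2$.
- If $|\zeta|\le B-1$, then $\chi\le B$ on $[0,1)$, and $\chi$ decreases on $(-\infty,0]$. Delete the smallest node if it is far, and nothing else.

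Let $Y'=\{y_0<\dots<y_{m-1}\}$ be the remaining set. In both cases $y_{m-1}$ is not far. An extreme node of $Y$ which remains is not far either, and so has $G\le\log(Bk)$. At most two deleted nodes lie outside $Y^\circ$. By (2.8), the left side of (2.7) is therefore at most

$$k^C\rho_\gamma^{k-m}\exp\Big\{-\frac14\sum_{y\in Y'}G(y)\Big\}\min\{1,1/\Omega(Y')\}.\tag{2.9}$$

*Step 4: an alternating polynomial.* Put $h=|z|/(2k)$ and $y_m=y_{m-1}+2h$. Then $y_m\le1-1/k$ and $G(y_m)\le\log\{(B+1)k\}$.

Let $S$ be the polynomial of degree $m-1$ with $S(y_l)=(-1)^l/\chi(y_l)$ for $l<m$. Lagrange's formula gives $|S(z)|\le\Omega(Y')$. All zeros of $S$ are real and less than $y_{m-1}$, so $(-1)^{m-1}S(y_m)\ge1/B$. Define

$$T(x)=2kB|\zeta|\,(y_{m-1}+h-x)\,S(x).$$

Since $\chi(y_l)\le B+|\zeta|(y_{m-1}-y_l)$ for $l<m$, we have $(-1)^lT(y_l)\ge1$ for $l=0,\dots,m$. Also $|T(z)|\le2kB(B+1)\Omega(Y')$. By Lemma 2.1, (2.9) is at most $k^C\rho_\gamma^k$. ∎

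To pass from generating functions to probabilities, we need some elementary facts.

**Lemma 2.3.** *Let $X$ be a nonconstant normal quadratic polynomial.*

(i) *$\Pr(X>\mathrm EX)\ge1/60$.*

(ii) *If $s>0$ and $M(s)<\infty$, then $|M(s+\mathrm it)|\le M(s)\{1+2t^2K''(s)\}^{-1/4}$ and $s^2K''(s)\ge\min(1,s^2\mathrm{Var}X)/8$.*

(iii) *If $\mathrm EX\le0$ and $\inf_{s\ge0}M(s)=e^{-I}>0$, then $\Pr(X>0)\ge e^{-I}/\{C(1+I)^4\}$.*

*Proof.* The fourth cumulant $\sum(3a_j^4+12a_j^2b_j^2)$ is at most $12(\mathrm{Var}X)^2$. Hölder's inequality gives $\mathrm E(X-\mathrm EX)^+\ge(\mathrm{Var}X/60)^{1/2}$, and Schwarz's inequality gives (i).

Under the tilted law $e^{sX}d\Pr/M(s)$, $X$ is again a normal quadratic polynomial, with variance $K''(s)$. The first part of (ii) follows by applying

$$(1+a^2t^2)\exp\{2b^2t^2/(1+a^2t^2)\}\ge1+(a^2+2b^2)t^2$$

to each of its coordinates. With $w_j=1/(1-sa_j)$,

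$$s^2K''(s)=\sum\{\tfrac12(w_j-1)^2+s^2b_j^2w_j^3\},\qquad sK'(s)-K(s)=\tfrac12\sum(w_j-1-\log w_j+s^2b_j^2w_j^2).$$

The first sum is at least $1/8$ if some $w_j\le1/2$, and at least $s^2\mathrm{Var}X/8$ otherwise. This proves (ii).

In (iii) the infimum is attained at a point $s$ with $K'(s)=0$, and by (i) we may assume $s>0$. The second sum then equals $I$, so $w_j\le4I+2$. As $(w-1)^2\le2\max(1,w)(w-1-\log w)$, the tilted variance $V$ of $sX$ is at most $2I(4I+2)$. Its tilted mean is zero.

Let $\pi_0$ be the tilted probability of $0<sX<1$. If $\pi_0\le1/120$, then by (i) the variable $\min\{(sX)^+,1\}$ has tilted variance at least $1/C$. By the Gaussian Poincaré inequality and Schwarz's inequality, this variance is at most $4V\pi_0^{1/2}$. Hence in any case $\pi_0\ge1/\{C(1+V)^2\}$. Finally, $\Pr(X>0)\ge e^{-I-1}\pi_0$. ∎

These lemmas lead to the upper bound.

**Theorem 2.1.** *Let $X_1$ and $X_2$ be normal quadratic polynomials, in any numbers of variables, with the same first $k\ge2$ cumulants. Put $P_i=\Pr(X_i>0)$. For every $\gamma\in[1/2,1)$,*

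$$|P_1-P_2|\le e^{C\log^2k}\,\rho_\gamma^k\,\max(P_1,P_2)^\gamma.\tag{2.10}$$

*Proof.* We may assume that $k$ is large and that the common variance is one. We may also assume $\mathrm EX_i\le0$: otherwise $P_i\ge1/60$, and we apply the result to $-X_i$.

Write $\bar P=\max_iP_i=q^{k/4}$. By (2.2), $\rho_\gamma^k\bar P^{-\varepsilon}\ge\{\varepsilon/(34q)\}^{\varepsilon k/4}\ge e^{-4kq}$. Also $\rho_\gamma^k\ge(34k)^{-1/4}$ if $\varepsilon<1/k$. So (2.10) is trivial unless $q>k^{-1}\log^2k$ and $\varepsilon\ge1/k$, which we now assume.

Let $s_*$ minimize the convex function $\bar M=\max(M_1,M_2)$ on $[0,\infty)$, and put $M_*=\bar M(s_*)$. Then $\bar P\le M_*\le1$, and in particular $M_*^{-3/k}\le k$.

We first bound $|P_1-P_2|$ in terms of $M_*$. Put $s=\max(s_*,1/2)$. If $s_*<1/2$, then (2.3) and Jensen's inequality give $\bar M(1/2)\le2e^{\mathrm EX_1/2}\le2M_*$. So $s'=(1-3/k)s$ always satisfies $\bar M(s')\le\bar M(s)^{1-3/k}\le2kM_*$. The inversion formula is

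$$P_1-P_2=\frac1{2\pi}\int_{-\infty}^\infty\{M_1(s'\zeta)-M_2(s'\zeta)\}\frac{dt}\zeta,\qquad\zeta=\gamma+\mathrm it.$$

For $|t|\le4^k$ we apply Lemma 2.2 to $s'X_i$. For $|t|>4^k$, Lemma 2.3(ii) gives $|M_i(s'\zeta)|\le CkM_*^\gamma|t|^{-1/2}$. Since $\rho_\gamma>1/2$,

$$|P_1-P_2|\le k^C\rho_\gamma^kM_*^\gamma.\tag{2.11}$$

Next we compare $M_*$ with $\bar P$. Put $\varepsilon_0=k^{-1}\log k$ and $\vartheta=(1-3/k)(1-\varepsilon_0)$. For $0<s\le s_*$, apply Lemma 2.2 to $(1-3/k)sX_i$ with $\zeta=1-\varepsilon_0$. By (2.2),

$$|M_1(\vartheta s)-M_2(\vartheta s)|\le k^C\rho_{1-\varepsilon_0}^k\bar M(s)^\vartheta\le k^C(\varepsilon_0/q)^{(\log k)/4}\bar M(s)\le\tfrac12\bar M(\vartheta s).$$

The last step uses $\varepsilon_0/q<1/\log k$ and the fact that $\bar M$ decreases on $[0,s_*]$.

Thus both $M_i$ are at least $M_*/2$ on $[0,\vartheta s_*]$. By Jensen's inequality they are at least $(M_*/2)^{1/\vartheta}$ on $[0,s_*]$. Since $s_*$ is a minimizer, some $i$ has $M_i(s_*)=M_*$ and $M_i'(s_*)\ge0$. For this $i$,

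$$\inf_{s\ge0}M_i(s)\ge(M_*/2)^{1/\vartheta}\ge e^{-C\log^2k}M_*.$$

Lemma 2.3(iii) now gives $\bar P\ge e^{-C\log^2k}M_*$. Together with (2.11), this proves (2.10). ∎

### 2.2. Relative error for the quadratic discriminant function

We call two models *matched* if their QDFs have the same first $k$ cumulants under $\Pi_1$. Their dimensions can be made equal by adding coordinates with $\lambda_j=1$ and $\eta_j=0$. Optimizing $f$ in (1.1) separately at each value of its argument gives

$$R_k(\alpha)=\sup\Big\{\frac{|P_1-P_2|}{P_1+P_2}:\ \text{matched models with }P_1,P_2\ge\alpha\Big\}.\tag{2.12}$$

The variable $L=Q/2$ is the log likelihood ratio, so its cumulant generating function satisfies $K(1)=0$. With $v_j=1/\lambda_j$, its coefficients are $a_j=1-v_j$ and $b_j=v_j\eta_j$. Then (2.3) becomes

$$K(\zeta)=-\frac{\zeta(1-\zeta)}2\int\frac{d\varpi(v)}{1-\zeta+\zeta v},\qquad d\varpi=\frac{|1-v|}v\,n(1-v)\,dv+\sum_jv_j\eta_j^2\delta_{v_j}.\tag{2.13}$$

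If the $v_j$ are bounded, $-K(1/2)$ is at least a constant multiple of $\mathrm{Var}\,L=\int v\,d\varpi$. As $P\le c^{1/2}e^{K(1/2)}$, this justifies the remark in Section 1.

By (2.13), two models are matched if $\varpi_1-\varpi_2$ annihilates polynomials of degree less than $k$. Splitting Chebyshev nodes between two spectra is a known way to match moments (see Kong and Valiant (2017)). Here the noncentralities allow us to do so with only about $k/2$ coordinates in each model. For $0<v_-<1<v_+$ put

$$v_l=\frac{v_++v_-}2+\frac{v_+-v_-}2\cos\frac{l\pi}k\qquad(l=0,\dots,k).$$

Let $\ell_l$ be the Lagrange polynomials of these nodes. Put $d_0=d_k=1/2$ and $d_l=1$ otherwise.

**Lemma 2.4.** *Give model 1 the roots $\lambda=1/v_l$ with $l$ even, and model 2 those with $l$ odd. Each may have one more coordinate, with $\eta=0$. Let $\xi$ be the absolutely continuous part of $\varpi_1-\varpi_2$. If $A\ge2\max_l|\int\ell_l\,d\xi|$, then the choice*

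$$v_l\eta_l^2=Ad_l-(-1)^l\int\ell_l\,d\xi\ \in[0,2A]$$

*gives matched models. Moreover, $|\ell_l|\le2$ on $[v_-,v_+]$ and $\int_{v_-}^{v_+}|\ell_l|\,dv\le Cv_+k^{-1}\log k$.*

*Proof.* We have

$$\varpi_1-\varpi_2=\Big\{\xi-\sum_l\Big(\int\ell_l\,d\xi\Big)\delta_{v_l}\Big\}+A\sum_l(-1)^ld_l\delta_{v_l}.$$

The first part annihilates polynomials of degree at most $k$. The second is a multiple of a $k$-th divided difference, because

$$\sum_l\frac{(-1)^ld_l}{x-\cos(l\pi/k)}=\frac{4k}{(w^{-1}-w)(w^{-k}-w^k)},\qquad x=\frac{w+w^{-1}}2.\tag{2.14}$$

So the models are matched. At the point of $[v_-,v_+]$ corresponding to $x=\cos\varphi$, (2.14) gives $|\ell_l|\le|\sin kt|/\{k|\sin(t/2)|\}$ with $t=\varphi-l\pi/k$. This is at most $\min\{2,\pi/(k|t|)\}$, and both bounds follow. ∎

Since the nodes alternate, their contribution to $\xi$ is supported on $[v_-,v_+]$ and has density at most $|1-v|/v$ in modulus.

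For $0<q<1$, let $\zeta_q=\frac12\{1+\sqrt{(1-25q)/(1-q)}\}$ and $\gamma=\operatorname{Re}\zeta_q$. Then $\gamma=1/2$ if $q\ge1/25$, and $q_\gamma=q$ if $q\le1/25$. Define

$$\Psi(q)=\rho_\gamma^4\,q^{\gamma-1}=\begin{cases}\dfrac4{27\sqrt q},&1/25\le q<1,\\[2ex]\dfrac{4(2+\gamma)^3}{27\gamma(3-\gamma)^2},&0<q\le1/25.\end{cases}$$

This function is continuous and less than one.

**Theorem 2.2.** *For fixed $c>0$ and $0<q<1$,*

$$R_k(q^{k/4})=\Psi(q)^{k/4+o(k)}\qquad(k\to\infty).$$

*Proof.* The upper bound follows from (2.10) and (2.12). For the lower bound, we first attain the bound of Lemma 2.2, then locate a point where the two distribution functions differ, and finally move that point to the cut-off.

*Step 1.* Put $\beta=1/q-1$, and define $v_\pm$ by $v_+v_-=1$ and $v_++v_-=2+4\beta$. Apply Lemma 2.4 without the extra coordinate. Any $A\ge A_0=Ck^{-1}\log k$ is allowed, and we shall take $A=A_0$ or $A=2A_0$.

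For the arcsine law $\mu$ on $[v_-,v_+]$,

$$u(\zeta):=\exp\int\log(1-\zeta+\zeta v)\,d\mu(v)=\tfrac12+\beta\zeta+\sqrt{\tfrac14+\beta\zeta(1-\zeta)}.$$

In particular $u(1)=1/q$ and $u'(1)=0$. A coordinate contributes $\frac12\{\zeta\log v_l-\log(1-\zeta+\zeta v_l)\}+O(A)$ to $K_i(\zeta)$. With $x_0=(k/4)\log(1/q)$, Riemann sums give

$$K_i(\zeta)=\zeta x_0-\frac k4\log u(\zeta)+O(\log k),\tag{2.15}$$

at $\zeta_q$ and uniformly for real $\zeta$ near 1.

From now on $\zeta=\zeta_q$. Then $\beta\zeta(1-\zeta)=6$ and $u(\zeta)=3+\beta\zeta$. By (2.13) and (2.14), $K_1(\zeta)-K_2(\zeta)$ is affine in $A$, with a slope of exact order $kr^k$, where

$$r=\frac{(v_+-v_-)|\zeta|}{4|u(\zeta)|}=\frac{\sqrt{\beta(1+\beta)}\,|\zeta|}{|3+\beta\zeta|}.$$

So one of the two values of $A$ gives $|K_1(\zeta)-K_2(\zeta)|\ge r^k/C$. This difference tends to zero: $\varpi_1-\varpi_2$ has total variation $O(\log k)$, and the integrand in (2.13) is approximated geometrically by polynomials.

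If $q\ge1/25$, then $r^2=2/3$ and $|u(\zeta)|=3/\sqrt q$. If $q\le1/25$, then $r^2=2(2+\gamma)/\{3(3-\gamma)\}$ and $u(\zeta)=3(3-\gamma)/(1-\gamma)$. In both cases $r^4/|u(\zeta)|=\rho_\gamma^4q^\gamma$. By (2.15),

$$|M_1(\zeta)-M_2(\zeta)|\ge k^{-C}\rho_\gamma^k.\tag{2.16}$$

*Step 2.* Put

$$H(x)=\rho_\gamma^{-k}e^{\gamma x}\{\Pr(L_1>x)-\Pr(L_2>x)\}.$$

Markov's inequality and (2.15) at $1\pm k^{-1/2}$ give $\Pr(L_i>x)\le k^Ce^{-x-|x-x_0|/\sqrt k}$. Theorem 2.1, applied to $L_i-x$, then yields

$$|H(x)|\le\exp\{C\log^2k-|x-x_0|/(2\sqrt k)\}.\tag{2.17}$$

Let $f_a(y)=(\pi ay)^{-1/2}e^{-y/a}$ be the density of $aZ^2/2$, and put $H_a(x)=\int_0^\infty H(x-y)e^{\gamma y}f_a(y)\,dy$. Since $\gamma<1$, $H_1$ also satisfies (2.17) for large $k$. Moreover,

$$\int e^{(\zeta-\gamma)x}H_1(x)\,dx=\frac{M_1(\zeta)-M_2(\zeta)}{\rho_\gamma^k\,\zeta\sqrt{1-\zeta}}.$$

By (2.16) and (2.17), there is an $x$ with $|x-x_0|\le k^{2/3}$ and $|H_1(x)|\ge k^{-C}$.

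*Step 3.* Add to both models a coordinate with $\eta=0$ and root $\lambda_*=c^2e^{2x}$. They remain matched. With $a=1-1/\lambda_*$, their misclassification probabilities are $P_i=\Pr(L_i+aZ^2/2>x)$.

We have $\int e^{\gamma y}|f_a-f_1|\,dy=O(1/\lambda_*)$, which is exponentially small. By (2.17), $|H_a(x)|\ge k^{-C}$. Therefore

$$|P_1-P_2|\ge k^{-C}\rho_\gamma^ke^{-\gamma x}=\{q\Psi(q)\}^{k/4}e^{o(k)}.\tag{2.18}$$

Markov's inequality at $s=1-1/k$ gives $P_i\le\sqrt k\,e^{-sx}=q^{k/4}e^{o(k)}$. In the other direction, (2.18) and (2.10) give $\max_iP_i\ge q^{k/4}e^{o(k)}$. Since $\Psi(q)<1$, (2.10) then shows that $P_1/P_2\to1$.

Thus both $P_i$ equal $q^{k/4}e^{o(k)}$, and $R_k(\tilde q^{\,k/4})\ge\Psi(q)^{k/4}e^{o(k)}$ for every $\tilde q<q$. The continuity of $\Psi$ completes the proof. ∎

Since $\Psi(q)\to1$ as $q\to0$, approximation can break down only at superexponentially small probabilities. The next theorem locates this point.

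**Theorem 2.3.** *For fixed $c>0$ and $0<\delta<1$, as $k\to\infty$,*

$$R_k(k^{-(1-\delta)k/4})\to0,\qquad R_k(k^{-(1+\delta)k/4})\to1.$$

*Hence, for any fixed $\epsilon\in(0,1)$, the least $k$ with $R_k(\alpha)\le\epsilon$ is*

$$(4+o(1))\frac{\log(1/\alpha)}{\log\log(1/\alpha)}\qquad(\alpha\to0).$$

*Proof.* Take $1-\gamma=k^{\delta-1}$ in (2.10). By (2.2) and (2.12), the first quantity is at most $e^{C\log^2k}\,6^{-k^\delta/4}$, which tends to zero.

For the second, use Lemma 2.4 with $v_+=k^{1+\delta}$ and $v_-=k^{\delta-1}\log k$. Give model $i$ the extra root $e^{2h_i}$, where

$$h_1=(1+2\delta)\frac k4\log k,\qquad h_2=h_1+2\log k.$$

The extra roots contribute to $\xi$ a measure on $[0,v_-]$ of total variation at most $4\log k$. On this interval, Chebyshev's bound for the growth of a polynomial gives

$$|\ell_l|\le2\Big(\frac{\sqrt{v_+}+\sqrt{v_-}}{\sqrt{v_+}-\sqrt{v_-}}\Big)^k=e^{O(\sqrt{\log k})}.$$

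The rest of $\xi$ contributes at most $2\log(1/v_-)+Ck^\delta\log k$ to $|\int\ell_l\,d\xi|$. So we may take $A=Ck^\delta\log k$. Comparison with an integral gives

$$\sum_l\frac1{v_l}\le\frac1{v_-}+\frac k{\sqrt{v_-v_+}}=O\Big(\frac{k^{1-\delta}}{\sqrt{\log k}}\Big),\qquad\text{whence}\quad\sum_l\eta_l^2=O(k\sqrt{\log k}).$$

Let $L_i'$ be the log likelihood ratio of model $i$ without its extra coordinate. In the rest of the proof, probabilities and expectations are taken under $\Pi_2$. Summing over the nodes of model $i$,

$$\mathrm EL_i'=\tfrac12\sum(1/v_l-1+\log v_l+\eta_l^2)\le(1+\delta+o(1))\frac k4\log k.$$

Also $\Pr(L_i'<-x)\le e^{-x}$ for $x>0$. By Markov's inequality, $Y_i=h_i-\log c-L_i'$ lies in $[0,k^2]$ with probability at least $\delta/4$ for large $k$.

Let $U_i=(e^{2h_i}-1)Z^2/2$ be independent of $Y_i$. A change of measure gives

$$P_i=c\,\mathrm E[e^{-(U_i-Y_i)};\,U_i>Y_i].$$

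The density of $U_i$ at $y$ is at most $Ce^{-h_i}y^{-1/2}$, and it is at least $e^{-h_i}/(Ck)$ on $(0,k^2+1]$. Hence

$$e^{-h_i}/(Ck)\le P_i\le Ce^{-h_i}.$$

So $P_2/P_1=O(1/k)$, and both probabilities exceed $k^{-(1+3\delta)k/4}$ for large $k$. Replacing $\delta$ by $\delta/3$ and using (2.12) proves the second limit. The last assertion follows because $R_k(\alpha)$ is nonincreasing in $k$ and in $\alpha$. ∎

### 2.3. An upper bound for the sample quadratic discriminant function

Let the training samples have sizes $N_1,N_2>p$ and means $\bar{\boldsymbol y}_1,\bar{\boldsymbol y}_2$. By Lemma 2.2 of [11], the SQDF is distributed as

$$\sum_j\{t_1(y_j-\bar y_{1j})^2-t_2\lambda_j^{-1}(y_j-\bar y_{2j})^2\}-\log|\Lambda|+t_0.$$

Here $(t_0,t_1,t_2)$ is independent of the normal vectors, and its law depends only on $p,N_1,N_2$.

Let $\Gamma_j$ be the covariance matrix of $(y_j-\bar y_{1j},\,y_j-\bar y_{2j})'$, let $m_j=(0,-\eta_j)'$ be its mean, and put $F_j=\mathrm{diag}(t_1,-t_2/\lambda_j)$. Given the $t$'s, the $j$-th term has $r$-th cumulant

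$$2^{r-1}(r-1)!\,\{\mathrm{tr}(F_j\Gamma_j)^r+r\,m_j'(F_j\Gamma_j)^{r-1}F_jm_j\}.$$

The entries of $F_j\Gamma_j$ are affine in $1/\lambda_j$. Applying Theorem 2.1 conditionally, and then Jensen's inequality, we obtain the following result.

**Theorem 2.4.** *Let $k\ge2$ and $N_1,N_2>p$. Suppose that two models of dimension $p$ have the same values of $\log|\Lambda|$, $\mathrm{tr}\Lambda^{-r}$ and $\eta'\Lambda^{-r}\eta$ for $r=1,\dots,k$. Then the misclassification probabilities of their SQDFs satisfy*

$$|P_1-P_2|\le e^{C\log^2k}\rho_\gamma^k(P_1+P_2)^\gamma\qquad(1/2\le\gamma<1).$$

For $k=4$, these are the quantities which appear in the expansion of the SQDF in [11].

## 3. Numerical values and comments

Table 1 gives some values of $\Psi$, computed from its definition.

Table 1: The rate in Theorem 2.2.

| $q$ | $\to1$ | $1/4$ | $1/9$ | $1/25$ | $1/28$ | $1/33$ | $3/203$ | $\to0$ |
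|---|---|---|---|---|---|---|---|---|
| $\Psi(q)$ | 0.148 | 0.296 | 0.444 | 0.741 | 0.774 | 0.811 | 0.910 | 1 |

At exponentially small levels $P\ge5^{-k/2}$, the worst-case uncertainty left by $k$ cumulants is $(4/27)^{k/4}\sqrt P$, up to a factor $e^{o(k)}$. Below $5^{-k/2}$ the point $\zeta_q$ becomes real, and this square root law ceases to be sharp. Letting $q\to1$ in (2.18) also shows that the minimax absolute error is $(4/27)^{k/4+o(k)}$.

By Theorem 2.1, the optimal rates are attained by fitting any normal model with the given $k$ cumulants and reporting its misclassification probability. The lower bounds apply to Edgeworth expansions of every order, and to every other formula in the same cumulants.

The extremal models have dimension $\lfloor k/2\rfloor+2$, so the lower bounds hold in each dimension from this value upward. In the models of Theorem 2.2, the $1/\lambda_j$ and the $\eta_j$ are bounded and $\mathrm{Var}\,Q$ is of the order of the dimension, but one root $\lambda_j$ is exponentially large. We claim no lower bound for classes in which all roots lie in a fixed compact interval, and we do not claim that Theorem 2.4 is sharp. The constants $C$ have not been evaluated, so the results give no numerical bound for $k=3$ or $4$.

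## A. Appendix – The constant $\rho_\gamma$

Denote the ratio in (2.1) by $F(r,\theta)$. For fixed $r$ it tends to infinity as $\theta\to\pm1$, and $\partial F/\partial\theta=0$ is equivalent to

$$r(1-\theta^2)=\gamma\theta(1-2\theta r+r^2).\tag{A.1}$$

The difference of the two sides has degree at most two in $\theta$ and has opposite signs at $\pm1$. So it has exactly one root in $(-1,1)$, which is simple, and $\min_\theta F$ is smooth in $r$. This minimum is at most $F(r,r)=r^4(1-r^2)^\varepsilon$, which vanishes at both ends of $(0,1)$. Hence the maximum is attained at a point where both partial derivatives vanish.

The equation $\partial F/\partial r=0$ gives $5\theta r=2+3r^2$, so that

$$1-2\theta r+r^2=\frac{1-r^2}5,\qquad1-\theta^2=\frac{(1-r^2)(9r^2-4)}{25r^2}.$$

Then (A.1) becomes $9r^2-4=\gamma(2+3r^2)$, that is, $r^2=2(2+\gamma)/\{3(3-\gamma)\}$. At this point $1-\theta^2=q_\gamma$ and $r^4(1-r^2)/5=\psi_\gamma q_\gamma$. This proves (2.1).

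Next, $\psi_1=1$, and for $1/2<\gamma\le1$,

$$\frac d{d\gamma}\log\psi_\gamma=\frac{12\gamma-6}{\gamma(2+\gamma)(3-\gamma)}\in(0,1].$$

So $e^{-\varepsilon}\le\psi_\gamma<1$ for $1/2\le\gamma<1$. Together with $2\varepsilon/25\le q_\gamma\le\varepsilon/6$, this gives the first part of (2.2). In particular $\rho_\gamma\ge68^{-1/8}>1/2$.

## Reference

[1] M. Ahmed, M. Ghazal, M. Mahadi and T. Y. Al-Naffouri, Quadratic forms in Gaussian random variables: theoretical results and applications, arXiv:2605.09577, 2026.

[2] B. Arras, E. Azmoodeh, G. Poly and Y. Swan, A bound on the 2-Wasserstein distance between linear combinations of independent random variables, arXiv:1704.01376, 2017.

[3] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Springer, New York, 1992.

[4] C. Daskalakis and C. Papadimitriou, Sparse covers for sums of indicators, *Probab. Theory Related Fields*, **162** (2015), 679–705.

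[5] A. Eremenko and P. Yuditskii, Comb functions, *Contemp. Math.*, **578** (2012), 99–118.

[6] Y. Fujikoshi, Computable error bounds for asymptotic approximations of the quadratic discriminant function, *Hiroshima Math. J.*, **50** (2020), 313–324.

[7] W. Kong and G. Valiant, Spectrum estimation from samples, *Ann. Statist.*, **45** (2017), 2218–2247.

[8] B. G. Lindsay and P. Basak, Moments determine the tail of a distribution (but not much else), *Amer. Statist.*, **54** (2000), 248–251.

[9] B. G. Lindsay, R. S. Pilla and P. Basak, Moment-based approximations of distributions using mixtures: theory and applications, *Ann. Inst. Statist. Math.*, **52** (2000), 215–230.

[10] H. Liu, Y. Tang and H. H. Zhang, A new chi-square approximation to the distribution of non-negative definite quadratic forms in non-central normal variables, *Comput. Statist. Data Anal.*, **53** (2009), 853–856.

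[11] C. Matsumoto and H. Wakaki, Asymptotic expansion of the quadratic discriminant function for large dimension and samples, manuscript.

[12] H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten, *Bl. Dtsch. Ges. Versicherungsmath.*, **3** (1957), 147–162.

[13] R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press, 1969, 104–127.

[14] H. Wakaki, Comparison of linear and quadratic discriminant functions, *Biometrika*, **77** (1990), 227–229.

[15] Q. Yang and G. Cheng, Quadratic discriminant analysis under moderate dimension, arXiv:1808.10065, 2018.

[16] J.-T. Zhang, Approximate and asymptotic distributions of chi-squared-type mixtures with applications, *J. Amer. Statist. Assoc.*, **100** (2005), 273–285.
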